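# Payload Limits of Certified Neural Network Watermarks under Mollifier Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Mollifier smoothing (Ren et al., 2023) certifies a neural network watermark against $l_p$-norm attacks on its $d$ parameters, through a Lipschitz constant $1/\sigma$ that does not depend on $d$. We ask how many bits such a watermark can carry when embedding moves the parameters by at most $\kappa\sigma$, every trigger must be classified with a fixed margin, and the base classifier is unrestricted. The mollifier of Ren et al. carries $O(\kappa)$ bits, and Gaussian noise carries $O(\kappa^2)$. For every $p$ and every sufficiently large constant $\kappa$, we construct a mollifier that carries $\Omega(\log d)$ bits. For $p=1$ we prove that the optimum over all mollifiers is $\Theta(\kappa\log(ed/\kappa))$, for $\kappa$ between a constant and $d$. For mollifiers invariant under coordinate permutations, the optimum is $\Theta(\kappa^p\log d)$ if $1\le p\le2$ and $\Theta(\kappa^2)$ for each fixed $p>2$, when $\kappa^{\min(p,2)}$ lies between a constant and $d^{0.99}$. For $p>1$ and arbitrary mollifiers our bounds leave a gap, but they show that a payload proportional to $d$ requires $\kappa=\Omega(d^{1/\min(p,2)})$, which is optimal.

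## 1. Introduction

A trigger-set watermark makes a network assign prescribed labels to a list of secret inputs (Adi et al., 2018). A certified watermark also guarantees that these labels survive every small change to the parameters. Bansal et al. (2022) obtained such a guarantee in the $l_2$-norm by applying Gaussian smoothing (Cohen et al., 2019) in parameter space. For $p>2$, the $l_p$ radius of smoothing at a fixed noise level decays with the dimension (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020).

Ren et al. (2023) instead convolve the classifier with a density proportional to $e^{-\|w\|_p/\sigma}$. The result is $1/\sigma$-Lipschitz in the $l_p$-norm for all $p$ and $d$, so a trigger classified with constant margin has certified radius of order $\sigma$.

The radius alone does not measure the strength of this guarantee, since rescaling the parameters changes it at will. We compare it with two other quantities. The *distortion* is the distance by which embedding moves the parameters. The *payload* is the number of triggers whose labels the owner can choose freely, and it determines how many owners or customers can be told apart. General Lipschitz classifiers carry $d$ bits at a distortion comparable to the radius. We study how much of this remains when the Lipschitz property comes from a mollifier.

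We first show that existing mollifiers are not optimal. At a fixed ratio of distortion to radius, their payload is bounded independently of $d$. Once this ratio exceeds an absolute constant, a compactly supported mollifier carries $\Omega(\log d)$ bits.

We then prove that for $p=1$ no mollifier does better, with no assumption on its shape. The proof rests on a coupling: for any noise that gives an $l_1$ certificate, a shift of norm $\kappa$ can be replaced by a random shift with at most $\kappa$ nonzero coordinates on average.

Finally, we determine the optimal payload for every $p$ among *exchangeable* mollifiers, those invariant under coordinate permutations, in the range stated in the abstract. This class includes the noise of Bansal et al. and both mollifiers of Ren et al. For $p>2$, the case that motivated mollifier smoothing, no member of the class beats a rescaled Gaussian by more than a constant factor. A $k$-bit watermark then has certified radius at most $O(k^{-1/2})$ times its distortion, however many parameters the network has.

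## 2. Background and Problem Statement

### 2.1. Mollifier Smoothing for Certified Watermarks

Throughout, $d\ge2$, $1\le p\le\infty$ and $q=\min(p,2)$. Logarithms are natural unless marked otherwise. The constants $c$ and $C$ depend only on their subscripts. For a function $\psi$ on $\mathbb R^d$ we write $\psi_v(y)=\psi(y-v)$, and $\mathrm{TV}$ denotes total variation distance.

Let $f(w)\in[0,1]$ be the score that the network with parameters $w$ gives to class 1 on a fixed trigger. For noise $Z$ with density $\psi$, the smooth score is $g(w)=\mathbb Ef(w+Z)$. It is $1/\sigma$-Lipschitz for every measurable $f$ exactly when $\mathrm{TV}(\psi,\psi_v)\le\|v\|_p/\sigma$ for all $v$. The certified radius of Ren et al. is then $|g(w)-\frac12|\sigma$. We choose units in which $\sigma=1$ and place the unmarked model at the origin.

**Definition 1.** *[$p$-Mollifier] A $p$-mollifier is a probability density $\psi$ on $\mathbb R^d$ such that*
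$$\mathrm{TV}(\psi,\psi_v)\le\|v\|_p\quad\text{for all }v\in\mathbb R^d.\tag{1}$$

We require neither smoothness nor compact support, and the noise may be arbitrarily large.

### 2.2. Payload

Fix a margin $\gamma\in(0,\frac12)$ and a distortion $\kappa>0$.

**Definition 2.** *[Payload] The payload $K(\psi)$ is the largest $k$ for which there are measurable scores $f_1,\dots,f_k:\mathbb R^d\to[0,1]$ and parameters $w_m$, $m\in\{0,1\}^k$, such that for all $m$ and $j$,*
$$\|w_m\|_p\le\kappa\quad\text{and}\quad(2m_j-1)\Big(\mathbb Ef_j(w_m+Z)-\tfrac12\Big)\ge\gamma.\tag{2}$$

Every bit then has certified radius between $\gamma$ and $\frac12$. Up to a constant, $\kappa$ is therefore the ratio of distortion to radius. All our upper bounds use the following standard estimate, in which $I$ denotes mutual information.

**Lemma 1.** *Assume (2), and let $M$ be uniform on $\{0,1\}^k$. If the law of $Y$ given $M=m$ is within total variation $\gamma/2$ of $\psi_{w_m}$ for every $m$, then $k\le2\gamma^{-2}I(M;Y)$.*

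The usual bound $I(M;w_M+Z)\le\max_m\mathrm{KL}(\psi_{w_m}\|\psi)$ gives two baselines.

- The mollifier $\psi\propto e^{-\|w\|_p}$ satisfies $\psi_{w_m}\le e^\kappa\psi$. Hence $K(\psi)\le2\kappa/\gamma^2$.
- A Gaussian with covariance $\Sigma$ satisfies (1) only if $v^\top\Sigma^{-1}v\le2\pi\|v\|_p^2$ for all $v$. Hence $K(\psi)\le2\pi\kappa^2/\gamma^2$.

For a general $p$-mollifier this divergence can be infinite, and so can the Fisher information.

Without convolution the payload can be much larger. By a volume argument, the $l_p$ ball of radius 2 contains $2^d$ points $w_m$ at mutual distance at least 1. The 1-Lipschitz scores $\max\{0,1-\mathrm{dist}(w,\{w_m:m_j=1\})\}$ read all $d$ bits.

## 3. Payload of Arbitrary Mollifiers

Theorem 1 gives the construction. Lemma 2 states the coupling, Lemma 3 converts it into an information bound, and Theorem 2 applies that bound to every $p$.

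**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every integer $n$ with $1\le n\le\min(c\kappa^q,d/2)$, some compactly supported $C^\infty$ $p$-mollifier satisfies*
$$K(\psi)\ge n\lfloor\log_2(d/n)\rfloor.$$
*For $p\le2$ this mollifier is exchangeable.*

The noise has bounded coordinates in a suitable basis, so a spike of constant height remains visible. The message is stored in the positions and signs of $n$ spikes.

To prove a converse, we must rule out messages spread thinly over many coordinates. The next lemma shows that the noise itself converts such a shift into a few spikes. We write $\|\Delta\|_0$ for the number of nonzero coordinates of $\Delta$, and $e_i$ for the standard basis vectors.

**Lemma 2.** *[Sparse Coupling] Let $h>0$, and let $\psi$ be a density with $\mathrm{TV}(\psi,\psi_{he_i})\le h$ for all $i$. For every $v\in h\mathbb Z^d$ there are random vectors $Z$ and $Z'$, each with density $\psi$, such that*
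$$Z+v=Z'+\Delta,\qquad\Delta\in h\mathbb Z^d,\qquad\mathbb E\|\Delta\|_0\le\|v\|_1,\qquad\mathbb E\|\Delta\|_1\le\|v\|_1.$$

The law of $Z'$ does not depend on $v$. The information that $Z+v$ carries about $v$ is therefore limited by the entropy of the sparse vector $\Delta$.

**Lemma 3.** *Let $Z$ have a $C^1$ density $\psi$ with $\int|\partial_i\psi|\le2$ for all $i$. Let $W$ be independent of $Z$, take finitely many values, and satisfy $\|W\|_1\le S$. Then for every $h\in(0,1]$,*
$$I(W;W+Z)\le4hd+S\big(1+2\log(1/h)\big).$$

**Theorem 2.** *Let $s=\kappa d^{1-1/q}$ and assume $s\le d$. Every $p$-mollifier satisfies*
$$K(\psi)\le12\gamma^{-2}\,s\log(ed/s).$$

Theorems 1 and 2 immediately give two sharp statements.

**Corollary 1.** *Fix $\gamma$.*

- *For $p=1$ and $C\le\kappa\le d$, the largest payload over all mollifiers is $\Theta(\kappa\log(ed/\kappa))$.*
- *For every $p$ and $\alpha>0$, a payload of $\alpha d$ bits requires $\kappa\ge c_{\alpha,\gamma}d^{1/q}$. A payload of $\lfloor d/2\rfloor$ bits is attained at $\kappa=Cd^{1/q}$.*

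Thus a constant number of bits per parameter forces the radius to be $O(d^{-1/q})$ times the distortion. This holds even for $p\le2$, and enlarging the noise does not help. The proofs are in Appendix A.1.

## 4. Payload of Exchangeable Mollifiers

For an exchangeable mollifier we separate the sorted entries of $w_m$ from their order. A small net handles the sorted entries. The next three lemmas handle the order. Lemma 4 regularizes the mollifier, Lemma 5 splits a permutation into independent digits, and Lemma 6 bounds the information in one digit. A hat denotes the unitary Fourier transform, and $\|\cdot\|$ without a subscript is the norm of $L^2(\mathbb R^d)$.

**Lemma 4.** *Let $\psi$ be a $p$-mollifier and $0<\varepsilon\le\frac18$. Let $N$ be a random vector with characteristic function $\chi$ and $\mathbb E\|N\|_p\le\varepsilon^2/2$. Put $G=\mathbb E\sqrt{\psi_N}$ and $F=G/\|G\|$. Then*
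$$\mathrm{TV}(\psi,F^2)\le\varepsilon\quad\text{and}\quad|\widehat F|^2\le2|\chi|^2\,\big|\widehat{\sqrt\psi}\big|^2.$$
*If $\psi$ and $N$ are exchangeable, so is $F^2$.*

Fix a nonincreasing vector $w$. Let $R_1,\dots,R_d$ be independent, with $R_i$ uniform on $\{1,\dots,d-i+1\}$. For $i=1,\dots,d$, remove the $R_i$-th remaining entry of $w$ and place it in coordinate $i$. The resulting vector $W(R)$ is a uniformly random rearrangement of $w$, and $R$ is its Lehmer code. We write $R_{-i}$ for all digits other than $R_i$.

**Lemma 5.** *If $r$ and $r'$ differ only in digit $i$, then*
$$\|W(r)-W(r')\|_1=2|W_i(r)-W_i(r')|.\tag{3}$$
*Moreover, let $X$ be any random rearrangement of $w$, and let $Z$ be independent noise with an exchangeable density. Then*
$$I(X;X+Z)\le\sum_{i=1}^dI\big(R_i;W(R)+Z\mid R_{-i}\big).\tag{4}$$

**Lemma 6.** *Let $X$ take finitely many values. Given $X=x$, let $Y$ have density $(\phi^x)^2$, where $\phi^x\in L^2(\mathbb R^d)$.*

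*(i) If $X$ is uniform on at most $d$ values and $X'$ is an independent copy, then*
$$I(X;Y)\le\tfrac12(2+\log d)\,\mathbb E\|\phi^X-\phi^{X'}\|^2.$$

*(ii) If $X$ is real and $\|\phi^x-\phi^{x'}\|\le\lambda|x-x'|$, then for $2<p<\infty$,*
$$I(X;Y)\le C_p\lambda^2(\mathbb E|X|^p)^{2/p}.$$

The logarithm in (i) is absent from (ii). This accounts for the change of behavior at $p=2$.

**Theorem 3.** *Let $\psi$ be an exchangeable $p$-mollifier.*

*(a) If $1\le p\le2$ and $1\le\kappa^p\le d$, then $K(\psi)\le C_\gamma\kappa^p\log(ed)$.*

*(b) If $2<p\le\infty$, then $K(\psi)\le C_{p,\gamma}\kappa^2$. An isotropic Gaussian $p$-mollifier carries at least $\lfloor\min(d,c_\gamma\kappa^2)\rfloor$ bits.*

By Theorem 1, part (a) is sharp for $C\le\kappa^p\le d^{0.99}$. The same theorem shows that part (b) is false without exchangeability. The following corollary shows that a mollifier can exceed the bounds of Theorem 3 only if the embedding is matched to its ordering of the coordinates.

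**Corollary 2.** *Let $\psi$ be any $p$-mollifier and fix vectors $w_m$, $m\in\{0,1\}^k$. Suppose that for at least half of all coordinate permutations $\pi$, the vectors $\pi w_m$ satisfy (2) with some scores, which may depend on $\pi$. Then $k$ obeys the upper bounds of Theorem 3 in the same ranges, with $\gamma/3$ in place of $\gamma$.*

## 5. Comparison with Existing Mollifiers

Table 1: Payload for fixed $p$ and $\gamma$, when $C_\gamma\le\kappa^q\le d^{0.99}$.

| Mollifier | $p=1$ | $1<p\le2$ | $p>2$ |
|---|---|---|---|
| $e^{-\Vert w\Vert_p}$ (Ren et al.) | $O(\kappa)$ | $O(\kappa)$ | $O(\kappa)$ |
| Best Gaussian | $O(\kappa^2)$ | $O(\kappa^2)$ | $\Theta(\kappa^2)$ |
| Best exchangeable | $\Theta(\kappa\log d)$ | $\Theta(\kappa^p\log d)$ | $\Theta(\kappa^2)$ |
| Best overall, lower bound | $\Omega(\kappa\log d)$ | $\Omega(\kappa^p\log d)$ | $\Omega(\kappa^2\log d)$ |
| Best overall, upper bound | $O(\kappa\log d)$ | $O(\kappa d^{1-1/p}\log d)$ | $O(\kappa\sqrt d\log d)$ |

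The first row uses the Lipschitz constant proved by Ren et al. A sharper constant would permit a narrower version of their density. That version would still be exchangeable, so the third row limits any such improvement.

## 6. Related Work

**Certified Watermarks and Limits of Smoothing.** Bansal et al. (2022) and Ren et al. (2023) derive radii for particular noise laws. Qi et al. (2026) use layer-dependent Gaussian noise, which falls under the Gaussian baseline of Section 2.2. Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) bound the radius in terms of the size of the noise, which we leave unrestricted. The random-sign step in Theorem 2 follows the cotype argument of Yang et al. The density $e^{-\|w\|_p}$ and the packing argument behind its baseline appear in differential privacy (Hardt & Talwar, 2010). The trade-off among payload, distortion and robustness is classical in signal watermarking (Chen & Wornell, 2001).

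**Information Bounds for Additive Noise.** Zamir & Erez (2004) and Gavalakis et al. (2024) compare the capacity of an arbitrary additive channel with the rate of Gaussian inputs. Efroimovich (1979) and Aras et al. (2019) bound mutual information through Fisher information, and Lemma 6 uses the logarithmic Sobolev approach of the latter. For a log-concave input of total variance $\kappa^2$ and total Fisher information $O(d)$, Aras et al. obtain $O(\kappa\sqrt d)$. We do not claim a better rate in Theorem 2 for $p\ge2$. We know of no earlier logarithmic or dimension-free converse under condition (1), with or without exchangeability.

**Constructions and Couplings.** Theorem 1 combines known ingredients. Product bumps that are stable under Euclidean shifts come from Raz (2008) and Kindler et al. (2008). Position coding, and infinite capacity per unit cost under singular shifts, appear in Verdú (1990). The case $p>2$ uses a theorem of Kashin (1977). Lemma 2 slices a density into level sets as in Wilson (2000), and counts run lengths as in Kac (1947). Lemma 3 uses dithered rounding (Zamir & Feder, 1992).

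## 7. Conclusions

We have bounded the payload of watermarks certified by mollifier smoothing at a fixed margin. In the ranges stated above, compactly supported noise is optimal among all mollifiers for $p=1$, and among exchangeable ones for $p\le2$. For $p>2$, Gaussian noise is optimal among exchangeable mollifiers up to a constant, and dropping the symmetry gains at least a logarithmic factor. We have not determined the optimum over all mollifiers for $p>1$, except when the payload is proportional to $d$.

## A. Appendix

### A.1. Proof of Theorems

For a nonnegative random variable $A$, let $\mathrm{Ent}(A)=\mathbb E[A\log(A/\mathbb EA)]$. If $Y$ has density $\varrho^x$ given $X=x$, then
$$I(X;Y)=\int\mathrm{Ent}\big(\varrho^X(y)\big)\,dy.\tag{5}$$
If the components of $X$ are independent, the chain rule gives
$$\sum_iI(X_i;Y)\le I(X;Y)\le\sum_iI(X_i;Y\mid X_{-i}).\tag{6}$$
For nonnegative unit vectors $F,G\in L^2$, the Cauchy–Schwarz inequality gives
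$$\mathrm{TV}(F^2,G^2)\le\tfrac12\|F-G\|\,\|F+G\|=\sqrt{1-\langle F,G\rangle^2}\le\|F-G\|.\tag{7}$$

**Proof of Lemma 1.** Given $Y$, guess $M_j=1$ with probability $f_j(Y)$. The guess is correct with probability at least $\frac12+\frac\gamma2$. If $M_j$ and $Y$ were independent, it would be correct with probability $\frac12$. Pinsker's inequality gives $I(M_j;Y)\ge\gamma^2/2$, and (6) completes the proof. ∎

**Proof of Theorem 1.** Choose an absolute constant $a\ge1$ and a nonnegative $C^\infty$ function $\varphi$, supported in $(-a,a)$, with $\int\varphi^2=1$ and $\int(\varphi')^2\le1$. Let $Z$ have density $\psi(z)=\prod_i\varphi(z_i)^2$. Since $\int\varphi\varphi'=0$, we have $\|\partial_v\sqrt\psi\|\le\|v\|_2$. By (7), $\mathrm{TV}(\psi,\psi_v)\le\|v\|_2$.

Let $b=\lfloor\log_2(d/n)\rfloor\ge1$. Among the first $\lfloor d/2\rfloor$ coordinates choose $n$ disjoint blocks of size $2^{b-1}$. There are $2^{nb}$ vectors with one entry $\pm2a$ in each block and zeros elsewhere. Index them as $x_m$, $m\in\{0,1\}^{nb}$. Rounding the block coordinates of $x_m+Z$ to the nearest multiple of $2a$ recovers $m$ with probability one. Let $f_j$ output the $j$-th decoded bit, or 0 if decoding fails.

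If $p\le2$, then $\psi$ is a $p$-mollifier. Take $w_m=x_m$, whose norm is $2an^{1/p}$.

If $p>2$, Kashin's theorem gives a subspace $E$ of dimension $\lfloor d/2\rfloor$ on which $\|x\|_1\ge c_0\sqrt d\|x\|_2$, for an absolute constant $c_0\in(0,1]$. For $u\in E$, extend the functional $\langle u,\cdot\rangle$ from $(E,\|\cdot\|_1)$ by the Hahn–Banach theorem. This shows that $u$ is the orthogonal projection onto $E$ of a vector $w$ with $\|w\|_\infty\le\|u\|_2/(c_0\sqrt d)$.

Let $Q$ be an orthogonal matrix whose first $\lfloor d/2\rfloor$ rows span $E$, and let $\lambda=d^{1/2-1/p}$. The density of $\lambda Q^\top Z$ is a $p$-mollifier because $\|v\|_2/\lambda\le\|v\|_p$. Choose $w_m$ as above for $u=\lambda Q^\top x_m$. Then $\|w_m\|_p\le2a\sqrt n/c_0$. The first $\lfloor d/2\rfloor$ coordinates of $\lambda^{-1}Q(w_m+\lambda Q^\top Z)$ equal those of $x_m+Z$, so decoding is again exact.

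In both cases $c=(c_0/2a)^2$ ensures $\|w_m\|_p\le\kappa$. ∎

**Proof of Lemma 2.** Give $\Omega=\{(z,t):0<t<\psi(z)\}$ Lebesgue measure. This is a probability space on which $z$ has density $\psi$.

Fix a step $e=\pm he_i$. For almost every $z$ we have $\sum_{n\in\mathbb Z}\psi(z+ne)<\infty$. Almost every point of $\Omega$ therefore belongs to a finite maximal *run* of points of $\Omega$,
$$(z_0,t),\ (z_0+e,t),\ \dots,\ (z_0+(n-1)e,t).$$
Let $T_e$ send each point to the next point of its run, and the last point to the first. Up to null sets, $T_e$ is a bijection that acts by translation on each of countably many measurable pieces. It therefore preserves measure.

Write $T_e(z,t)=(z+e-\ell e,t)$. Then $\ell$ equals the length of the run at its last point and is zero elsewhere. Hence
$$\mathbb P(\ell\ne0)=\int\big(\psi(z)-\psi(z+e)\big)_+dz=\mathrm{TV}(\psi,\psi_{he_i})\le h.$$
The points in runs of length $n$ form $n$ disjoint translates of the set $\{\ell=n\}$. Summing over $n$ gives $\mathbb E\ell=1$.

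Now write $v$ as a sum of $\|v\|_1/h$ steps, and apply the corresponding maps in turn to a uniform point of $\Omega$. Let $Z$ and $Z'$ be the initial and final positions. Every intermediate point is uniform on $\Omega$, and $\Delta=Z+v-Z'$ is the sum of the vectors $\ell e$. Each of these has at most one nonzero coordinate, is nonzero with probability at most $h$, and has expected norm $h$. Both bounds follow by summation. ∎

**Proof of Lemma 3.** Let $U$ be uniform on $[0,h)^d$ and independent of $W$. Write $W+U=V+U'$ with $V\in h\mathbb Z^d$ and $U'\in[0,h)^d$. Then $U'$ is uniform. Given $W$, each $V_i$ is an unbiased rounding of $W_i$ to an adjacent grid point, so $\mathbb E\|V\|_1=\mathbb E\|W\|_1\le S$.

The hypothesis implies $\mathrm{TV}(\psi,\psi_{he_i})\le h$. Given $(W,U)$, draw $(Z,Z',\Delta)$ from Lemma 2 with $v=V$. Each of $Z$ and $Z'$, taken separately, is independent of $(W,U)$. Also $W+U+Z=Z'+U'+\Delta$. Writing $H$ for Shannon entropy, we get
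$$\begin{aligned}I(W;W+Z)&=I(W;W+U+Z\mid U)\\&\le I(W,U;Z'+U'+\Delta)\\&\le I(W,U;Z'+U')+H(\Delta)=I(U';Z'+U')+H(\Delta).\end{aligned}$$

For the first term we use $\mathrm{Ent}(A)\le\mathbb EA\cdot\log(\sup A/\mathbb EA)\le\sup A-\inf A$. By (5) and (6),
$$I(U';Z'+U')\le\sum_i\int\mathrm{Ent}\big(\psi(y-U'_ie_i)\big)dy\le\sum_i\int\!\!\int_0^h|\partial_i\psi(y-te_i)|\,dt\,dy\le2hd.$$

For the second term, consider the law on $h\mathbb Z$ with weight $1/B$ at zero and weight $h^2e^{-|x|}/B$ at $x\ne0$. Here $B=1+2h^2/(e^h-1)\le1+2h$. The entropy of $\Delta$ is at most its cross-entropy with the $d$-fold product of this law, so
$$H(\Delta)\le2hd+2\log(1/h)\,\mathbb E\|\Delta\|_0+\mathbb E\|\Delta\|_1\le2hd+S\big(1+2\log(1/h)\big).$$
Adding the two estimates proves the lemma. ∎

**Proof of Theorem 2.** Convolve $\psi$ with a smooth density supported in the $l_p$ ball of radius $\gamma/2$. The result is a smooth $p$-mollifier within total variation $\gamma/2$ of $\psi$. By Lemma 1 it suffices to bound $I(M;w_M+Z)$ for this new density, which we again call $\psi$. Condition (1) and Fatou's lemma give $\int|\partial_v\psi|\le2\|v\|_p$.

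Put $L_i=\frac12\int|\partial_i\psi|\in(0,1]$. We claim that $\sum_iL_i|w_i|\le2s$ whenever $\|w\|_p\le\kappa$. For $p\le2$ this is Hölder's inequality. For $p>2$, take independent random signs $\zeta_i$. Khintchine's inequality gives $\|x\|_1\le\sqrt d\|x\|_2\le2\sqrt d\,\mathbb E|\sum_i\zeta_ix_i|$ for all $x\in\mathbb R^d$. Therefore
$$\sum_iL_i|w_i|\le\sqrt d\;\mathbb E\int\Big|\sum_i\zeta_iw_i\partial_i\psi\Big|\le2\kappa\sqrt d=2s.$$

Multiply coordinate $i$ of both $w_M$ and $Z$ by $L_i$. This preserves mutual information and makes $\int|\partial_i\psi|=2$ for all $i$. Lemma 3 with $S=2s$ and $h=s/d$ gives
$$I(M;w_M+Z)\le6s+4s\log(d/s)\le6s\log(ed/s).\qquad∎$$

**Proof of Lemma 4.** By Jensen's inequality and $(\sqrt x-\sqrt y)^2\le|x-y|$,
$$\|G-\sqrt\psi\|^2\le\mathbb E\|\sqrt{\psi_N}-\sqrt\psi\|^2\le2\,\mathbb E\,\mathrm{TV}(\psi,\psi_N)\le\varepsilon^2.$$
By (7), $\mathrm{TV}(\psi,F^2)$ is at most the distance from $\sqrt\psi$ to the line spanned by $F$. This line contains $G$, so the distance is at most $\varepsilon$. Finally, $|\widehat G|=|\chi|\,|\widehat{\sqrt\psi}|$ and $\|G\|^{-2}\le(8/7)^2<2$. The statement about exchangeability is immediate. ∎

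**Proof of Lemma 5.** Let $a_1\ge a_2\ge\cdots$ be the entries left after the first $i-1$ digits. Suppose digit $i$ changes from $j$ to $j'>j$. Coordinate $i$ changes by $a_j-a_{j'}$. The two remaining sorted lists differ only in positions $l=j,\dots,j'-1$, where one has $a_{l+1}$ and the other has $a_l$. Their $l_1$ distance is thus also $a_j-a_{j'}$. The later digits apply the same permutation to both lists, which proves (3).

The quantity $I(X;X+Z)$ is concave in the law of $X$ and is unchanged when the coordinates of $X$ are permuted. It is therefore maximized by a uniformly random rearrangement. Applying (6) to $R$ gives (4). ∎

**Proof of Lemma 6.** For a real random variable $A$, let $\bar A=A-\mathbb EA$. We use the inequality of Rothaus (1985),
$$\mathrm{Ent}(A^2)\le\mathrm{Ent}(\bar A^2)+2\,\mathbb E\bar A^2.\tag{8}$$

(i) On a uniform space with at most $d$ points, $\bar A^2\le d\,\mathbb E\bar A^2$. Hence $\mathrm{Ent}(A^2)\le(2+\log d)\mathrm{Var}(A)$. Take $A=\phi^X(y)$ and apply (5).

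(ii) Put $\beta=(p+2)/2$ and $r=2p/\beta$. Both exceed 2. Jensen's inequality, under the measure weighted by $\bar A^2$, gives
$$\mathrm{Ent}(\bar A^2)\le\frac r{r-2}\,\mathbb E\bar A^2\cdot\log\frac{(\mathbb E|\bar A|^r)^{2/r}}{\mathbb E\bar A^2}\le\frac r{r-2}(\mathbb E|\bar A|^r)^{2/r}.$$
Together with (8), this shows that for every constant $a$,
$$\mathrm{Ent}(A^2)\le C_p(\mathbb E|A-a|^r)^{2/r}.\tag{9}$$

By scaling we may assume $\mathbb E|X|^p=1$. Extend $x\mapsto\phi^x$ linearly between consecutive values of $X$, and as a constant beyond the extreme values. Its derivative in $x$ has $L^2$ norm at most $\lambda$. Define
$$D(y)=\int_{\mathbb R}|\partial_x\phi^x(y)|^2(1+|x|)^{1-\beta}dx.$$
Then $\int D(y)\,dy\le2\lambda^2/(\beta-2)$. By Cauchy–Schwarz, $|\phi^x(y)-\phi^0(y)|^2\le D(y)(1+|x|)^\beta$. Since $\beta r/2=p$,
$$\big(\mathbb E|\phi^X(y)-\phi^0(y)|^r\big)^{2/r}\le D(y)\big(\mathbb E(1+|X|)^p\big)^{\beta/p}\le2^\beta D(y).$$
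Apply (9) with $A=\phi^X(y)$ and $a=\phi^0(y)$, and then (5). ∎

**Proof of Theorem 3.** Put $\varepsilon=\gamma/4$, and let $\mathcal T$ be the set of nonincreasing vectors with $l_p$-norm at most $\kappa$. In each case we choose a finite net $\mathcal N\subset\mathcal T$. For every $w\in\mathcal N$ we also choose an exchangeable density $F^2$ from Lemma 4.

Sort $w_m$, replace the result by a nearby net point, and undo the sorting permutation. Call the resulting vector $u_m$. Given $M=m$, let $Y$ have density $F_{u_m}^2$, where $F$ belongs to that net point. The net will be fine enough that
$$\mathrm{TV}(\psi_{w_m},F^2_{u_m})\le2\varepsilon=\gamma/2.\tag{10}$$
We condition on the net point and apply Lemmas 1 and 5 to obtain
$$k\le\frac2{\gamma^2}\Big(\log|\mathcal N|+\max_{w\in\mathcal N}\sum_iI\big(R_i;W(R)+Z\mid R_{-i}\big)\Big),\tag{11}$$
where $Z$ has density $F^2$. It remains to make the choices and bound both terms.

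*Case (a): the net.* We use a rounding in the manner of Birgé (1987). Let $A=\kappa^p$, $\eta=\varepsilon^2/2$ and $\theta=\eta/(3A)$. Set $t_j=A(1+\theta)^{-j}$ for $0\le j\le J$, where $J$ is least with $t_J\le\eta/(3d)$, and set $t_{J+1}=0$.

Let $x\ge0$ be nonincreasing with $\|x\|_1\le A$, and let $n_j=|\{i:x_i\ge t_j\}|$. Round $n_j$ down to the nearest element $n_j'$ of $\{0\}\cup\{\lceil(1+\theta)^l\rceil:l=0,1,\dots\}$. Define
$$x'_i=\sum_{j=0}^J(t_j-t_{j+1})\mathbf 1\{i\le n'_j\}.$$
Then $x'$ is nonincreasing and $0\le x'\le x$. Rounding the values down to the levels $t_j$ loses at most $\theta A+\eta/3$ in total. Rounding the counts loses at most a further $\theta A$. Hence $\|x-x'\|_1\le\eta$.

The sequence $(n'_j)$ is monotone. Since $1\le A\le d$, both its length and the number of available values are at most $C_\gamma A\log(ed)$. A monotone sequence of length $n$ with $n'$ available values can be chosen in at most $2^{n+n'}$ ways. There are thus at most $\exp(C_\gamma A\log(ed))$ possible vectors $x'$.

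For $w\in\mathcal T$, apply this rounding to the $p$-th powers of its positive part and, in reverse order, of its negative part. Take $p$-th roots and restore the signs. Since $(a-b)^p\le a^p-b^p$ for $a\ge b\ge0$, the result lies in $\mathcal T$ within $l_p$ distance $(2\eta)^{1/p}\le\varepsilon$ of $w$. This gives $\log|\mathcal N|\le C_\gamma\kappa^p\log(ed)$. Condition (1) and Lemma 4 give (10).

*Case (a): the order.* Fix $w\in\mathcal N$. Let $R^{(i)}$ be $R$ with digit $i$ resampled independently, and let $D_i=W(R)-W(R^{(i)})$. The vectors $D_i$ and $-D_i$ have the same law. Since $W_i(R)$ is a uniformly chosen entry of $w$, (3) gives $\mathbb E\|D_i\|_p^p\le(4\kappa)^p/d$.

Let $D$ be obtained by choosing $i$ uniformly and permuting the coordinates of $D_i$ uniformly at random. Let $N$ be the sum of a Poisson$(\tau d)$ number of independent copies of $D$, where $\tau=(\varepsilon^2/(8\kappa))^p$. Independent symmetric real variables satisfy $\mathbb E|\sum X_j|^p\le\mathbb E(\sum X_j^2)^{p/2}\le\sum\mathbb E|X_j|^p$ for $p\le2$. Applying this in each coordinate gives
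$$\mathbb E\|N\|_p^p\le\tau(4\kappa)^p=(\varepsilon^2/2)^p.$$
Lemma 4 therefore applies, with $\chi=e^{-\tau\ell}$ and $\ell(\xi)=d\,\mathbb E(1-\cos\langle D,\xi\rangle)$. By exchangeability and Plancherel's theorem,
$$\sum_i\mathbb E\|F_{D_i}-F\|^2=\int2\ell\,|\widehat F|^2\le\sup_{x\ge0}4xe^{-2\tau x}\le\frac1\tau.$$
By Lemma 6(i), the sum in (11) is at most $(2+\log d)/(2\tau)\le C_\gamma\kappa^p\log(ed)$. This proves (a).

*Case (b): regularization.* Here one function $F$ serves all net points. Let $U_0,\dots,U_d$ be independent and uniform on $[-1,1]$. Put $N_i=t(U_i+U_0)$ with $t=\varepsilon^2/(4d^{1/p})$, so that $\|N\|_p\le\varepsilon^2/2$. Let $\mathbf 1$ denote the all-ones vector. The inequality $(\sin x/x)^2\le(1+x^2/3)^{-1}$ yields
$$|\chi(\xi)|^2\big(\|\xi\|_2^2+\langle\mathbf 1,\xi\rangle^2\big)\le3/t^2.$$
By Lemma 4, the matrix $\Gamma=\int\xi\xi^\top|\widehat F|^2d\xi$ satisfies $\operatorname{tr}\Gamma+\mathbf 1^\top\Gamma\mathbf 1\le6/t^2$.

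This matrix commutes with all permutation matrices. It therefore has one eigenvalue $\lambda_1$ on $\mathbf 1$ and one eigenvalue $\lambda_2$ on $\mathbf 1^\perp$, with $(d+1)\lambda_1+(d-1)\lambda_2\le6/t^2$. Both are at most $\Lambda^2:=12/(dt^2)=C_\gamma d^{2/p-1}$. Plancherel's theorem gives
$$\|F_u-F_v\|\le\Lambda\|u-v\|_2.\tag{12}$$

*Case (b): the net.* Let $\mathcal N$ be a maximal $(\varepsilon/\Lambda)$-separated subset of $\mathcal T$ in the Euclidean norm. Then (7), (12) and Lemma 4 give (10). Sudakov's inequality (Ledoux & Talagrand, 1991) states that
$$\log|\mathcal N|\le C(\Lambda/\varepsilon)^2\Big(\mathbb E\sup_{w\in\mathcal T}\langle\zeta,w\rangle\Big)^2$$
for a standard Gaussian vector $\zeta$.

Let $S_i=\zeta_1+\dots+\zeta_i$, and let $x$ be the positive part of $w\in\mathcal T$, with $x_{d+1}=0$. Then $x_i\le\kappa i^{-1/p}$. Summing by parts and grouping the indices dyadically gives
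$$\langle\zeta,x\rangle=\sum_i(x_i-x_{i+1})S_i\le\sum_{j:\,1\le2^j\le d}\kappa2^{-j/p}\max_{i\le\min(d,2^{j+1})}|S_i|.$$
By Doob's inequality each maximum has expectation at most $2\cdot2^{(j+1)/2}$. Since $p>2$, the right side has expectation at most $C_p\kappa d^{1/2-1/p}$. The negative part is treated in the same way, in reverse order. Hence $\log|\mathcal N|\le C_{p,\gamma}\kappa^2$.

*Case (b): the order.* Condition on $R_{-i}$. By (3) and (12), $F_{W(R)}$ is a $2\Lambda$-Lipschitz function of the real variable $W_i(R)$. Apply Lemma 6(ii) with exponent $p'=\min(p,3)$, and average over $R_{-i}$ by Jensen's inequality:
$$I\big(R_i;W(R)+Z\mid R_{-i}\big)\le C_p\Lambda^2\Big(\frac1d\sum_j|w_j|^{p'}\Big)^{2/p'}\le C_p\Lambda^2\kappa^2d^{-2/p}\le\frac{C_{p,\gamma}\kappa^2}d.$$
Summing over $i$ and using (11) proves the upper bound in (b).

*Case (b): the Gaussian example.* Isotropic Gaussian noise with standard deviation $d^{1/2-1/p}$ satisfies (1). For $k\le d$, choose $k$ disjoint blocks of size $\lfloor d/k\rfloor\ge d/(2k)$. Let $w_m$ equal $(2m_j-1)\kappa d^{-1/p}$ on block $j$ and zero elsewhere. Let $f_j$ indicate that the sum over block $j$ is positive. This decision is correct with probability at least $\Phi(\kappa/\sqrt{2k})$, where $\Phi$ is the standard normal distribution function. That probability is at least $\frac12+\gamma$ when $k\le c_\gamma\kappa^2$. ∎

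**Proof of Corollary 2.** Let $Z$ have density $\psi$, let $\Pi$ be an independent uniform permutation, and let $u=(1,2,\dots,d)$. For $L>0$, the density of $\tilde Z=\Pi^{-1}(Z+Lu)$ is exchangeable. It is a mixture of translated and permuted copies of $\psi$, so it is a $p$-mollifier.

Let $Y=w_m+\tilde Z$. Then $\Pi Y-Lu=\Pi w_m+Z$. As $L\to\infty$, the permutation $\pi$ that sorts $Y$ increasingly equals $\Pi$ with probability tending to one. If $\pi$ is one of the permutations in the hypothesis, apply its scores to $\pi Y-Lu$. Otherwise output $\frac12$. Every bit then has margin at least $\gamma/2-\mathbb P(\pi\ne\Pi)$, which exceeds $\gamma/3$ for large $L$. Theorem 3 completes the proof. ∎

### A.2. Limitations

The results concern the radius certified by a Lipschitz constant that holds for all base classifiers, at a fixed margin. They do not bound the true robustness radius of a particular smoothed network, and they do not cover noise whose law depends on the parameters. The upper bounds apply to every architecture. The constructions use purpose-built scores, and we do not claim that a given trained network realizes them.
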